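\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\phat}{\widehat{p}}
\newcommand{\tauhat}{\widehat{\tau}}

\title{A Short Proof of the Regret Bound for Exploration\\ via Autoregressive Generation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Cai, Namkoong, Russo and Zhang bound the Bayesian regret of Thompson sampling with a learned sequence model by the usual Thompson sampling rate plus a penalty for the model's excess offline log-loss. We give a short, self-contained proof of this theorem, with the same assumptions and the same constants. The proof has no simulated environment and no information ratio. The Thompson sampling term comes from Hoeffding's lemma and a union bound. The penalty comes from Pinsker's inequality and the fact that revealing an outcome cannot increase the model's expected error on the outcomes still missing. The argument covers arbitrary learned models, including non-exchangeable ones for which an intermediate claim of the original proof fails.
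\end{abstract}

\section{Introduction}

A model that predicts the next outcome of an action can also be used to explore. At each step, the agent has the model fill in every outcome it has not seen, and it plays the action that does best in the completed table. \citet{cai2024} call this procedure Thompson sampling via autoregressive generation (TSAR). Their main theorem, the corollary in their Section~5.2.1, bounds its per-period Bayesian regret with $K$ actions and $T$ periods by
\[
\sqrt{\frac{K\log K}{2T}}+\sqrt{\frac{K\varepsilon}{2}},
\]
where $\varepsilon$ is the model's excess log-loss on offline sequences.

Their proof turns the model into a second bandit environment, a simulator, whose outcomes are indexed by play counts. It transfers regret from the real environment to the simulator. It then invokes the information-ratio analysis of \citet{russo2016} inside the simulator, where TSAR samples from an exact posterior. We ask whether either device is needed.

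\begin{center}
\fbox{\parbox{0.82\textwidth}{Can the bound be proved from elementary inequalities, in the real environment alone, with no loss in the constants?}}
\end{center}

\paragraph{Our approach.} It can. At each step we compare the distribution the agent plays from with the true posterior of the best action. The mass on which they disagree is controlled by the offline loss. The mass they share costs no more than the usual Thompson sampling bound, whatever the policy.

\paragraph{Outline.} Section~\ref{sec:ideas} explains the two ideas in the proof, and Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:theory} states two propositions and deduces the theorem. Section~\ref{sec:related} compares the argument with earlier ones. Appendix~\ref{app:proofs} proves both propositions in full.

\section{Key ideas: Remaining error and shared mass}
\label{sec:ideas}

\paragraph{The remaining error decreases on average.} The model's error on the missing outcomes of an action, measured in KL divergence, is a sum of nonnegative next-outcome errors. Playing the action removes the first term of the sum. The expected error is therefore largest before any action is played, and at that point it equals the excess offline loss.

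\paragraph{One weight handles the shared mass.} Suppose an action is best with posterior probability $\alpha$ and is played with probability $\pi$. It is both best and played with probability $\alpha\pi$. We weight its observed reward by $1/\max\{\alpha,\pi\}$, because
\[
\frac{\alpha\pi}{\max\{\alpha,\pi\}}=\min\{\alpha,\pi\}
\qquad\text{and}\qquad
\frac{\alpha\pi}{\max\{\alpha,\pi\}^2}\le 1 .
\]
By the identity, the weighted and centered rewards of the best action add up, in expectation, to the regret on the shared mass. By the inequality, their squared weights add up to at most $KT$ in expectation. What is left is to bound one of $K$ martingales chosen in hindsight, and a union bound does that.

\paragraph{Our contributions.} The theorem belongs to \citet{cai2024}; our contribution is the proof. The first idea replaces the simulator, the re-indexed table and the change of measure. The second replaces the information-ratio analysis, that is, the decomposition of mutual information, its chain rule, a second use of Pinsker's inequality, and Cauchy--Schwarz over actions and over time. We cite no regret bound.

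\section{Preliminaries: The decision problem and the algorithm}
\label{sec:prelim}

We use the setting of \citet{cai2024}. The action set $\cA$ has $K\ge2$ elements (with one action the regret is zero). A task consists of prior information $Z=(Z^{(a)})_{a\in\cA}$ and a table of potential outcomes $\tau=(Y^{(a)}_{1:T})_{a\in\cA}$, all with values in standard Borel spaces. In period $t$ the agent knows the history
\[
\cH_{t-1}=\big(Z,(A_1,Y_1),\dots,(A_{t-1},Y_{t-1})\big).
\]
It chooses $A_t$, sees $Y_t=Y_t^{(A_t)}$, and earns $R(Y_t)\in[0,1]$ for a known function $R$. A policy uses only the history and independent randomness, so
\begin{equation}\label{eq:indep}
A_t \text{ is independent of } \tau \text{ given } \cH_{t-1}.
\end{equation}

\paragraph{Objective.} Let $A^*=A^*(\tau)$ maximize $\sum_t R(Y_t^{(a)})$ over $a$, with a fixed rule for ties. The per-period regret of a policy $\pi$ is
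\[
\Delta(\pi)=\frac1T\sum_{t=1}^T\E\Big[R\big(Y_t^{(A^*)}\big)-R(Y_t)\Big].
\]

\paragraph{Structural assumptions.} Both assumptions concern the true task distribution only.

\begin{assumption}[Independence across actions]\label{as:ind}
The pairs $(Z^{(a)},Y^{(a)}_{1:T})$, $a\in\cA$, are independent with a common law $p^*$.
\end{assumption}

\begin{assumption}[Exchangeability]\label{as:exch}
Permuting $Y^{(a)}_1,\dots,Y^{(a)}_T$ leaves the law of $(Z^{(a)},Y^{(a)}_{1:T})$ unchanged.
\end{assumption}

\paragraph{Sequence models.} A sequence model $\phat$ is any rule that assigns a next-outcome distribution $\phat(\cdot\mid z,y)$ to prior information $z$ and a list $y$ of fewer than $T$ outcomes. The conditional distributions of $p^*$ form one such model. Using densities with respect to a common measure, and taking $\ell(p^*)$ to be finite, define
\[
\ell(\phat)=\E\Big[-\sum_{t=1}^T\log\phat\big(Y_t^{(a)}\mid Z^{(a)},Y^{(a)}_{1:t-1}\big)\Big],
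\qquad
\varepsilon=\ell(\phat)-\ell(p^*).
\]
Starting from $(z,y)$ and sampling one outcome at a time, $\phat$ extends $y$ to a list of length $T$. Write $\widehat P(z,y)$ for the law of the added outcomes, and $P^*(z,y)$ for the corresponding law under $p^*$.

\paragraph{The algorithm.} Let $O_t^{(a)}$ list, in order, the outcomes seen from action $a$ before period $t$. The \emph{generated table} $\tauhat_t$ agrees with $\tau$ on the observed cells. The missing cells of row $a$ are filled with a fresh draw from $\widehat P(Z^{(a)},O_t^{(a)})$, independently across rows. They may be filled in any order determined by the history. The policy $\pi_{\rm TSAR}(\phat)$ plays $A_t=A^*(\tauhat_t)$.

\paragraph{Standard facts.} Besides Jensen's inequality, we use three textbook facts \citep[see][]{boucheron2013}.
\begin{itemize}
\item \emph{Hoeffding's lemma.} If $X\in[0,1]$ and $w\in\mathbb R$, then $\E\exp\{w(X-\E X)-w^2/8\}\le1$.
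\item \emph{Pinsker's inequality.} For every event $B$, $|P(B)-Q(B)|\le\sqrt{\KL(P\|Q)/2}$.
\item \emph{The chain rule.} $\KL(P_{UW}\|Q_{UW})=\KL(P_U\|Q_U)+\E_{U\sim P_U}\KL(P_{W|U}\|Q_{W|U})$, and both terms are nonnegative. In particular, KL divergence adds over products.
\end{itemize}

\section{Regret with an approximate sequence model}
\label{sec:theory}

\subsection{Theory Part I: The offline loss bounds the error in the generated table}

The error in the table generated in period $t$ is the random variable
\[
D_t=\KL\big(\PP(\tau\in\cdot\mid\cH_{t-1})\,\big\|\,\PP(\tauhat_t\in\cdot\mid\cH_{t-1})\big).
\]

\begin{prop}\label{prop:error}
Let Assumptions~\ref{as:ind} and~\ref{as:exch} hold. For every sequence model, and whichever policy collects the history,
\[
\E D_T\le\dots\le\E D_2\le\E D_1=K\varepsilon .
\]
\end{prop}

The proof, in Appendix~\ref{app:error}, drops one term from the chain rule. The consequence $\E D_t\le K\varepsilon$ is due to \citet[Appendix~A.3]{cai2024}, who obtain it by comparing true, misspecified and hybrid environments.

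\subsection{Theory Part II: Approximate probability matching gives low regret}

For any policy, define
\[
\alpha_t(a)=\PP(A^*=a\mid\cH_{t-1}),\qquad
\pi_t(a)=\PP(A_t=a\mid\cH_{t-1}),
\]
and let
\[
d_t=\sum_{a\in\cA}\big(\alpha_t(a)-\pi_t(a)\big)^+=\max_{B\subseteq\cA}\big\{\alpha_t(B)-\pi_t(B)\big\}
\]
be the total variation distance between these two distributions.

\begin{prop}\label{prop:match}
For every task distribution and every policy $\pi$,
\[
\Delta(\pi)\le\sqrt{\frac{K\log K}{2T}}+\frac1T\sum_{t=1}^T\E d_t .
\]
\end{prop}

The proof is in Appendix~\ref{app:match} and uses neither structural assumption. Exact Thompson sampling has $d_t=0$, so the $K$-armed bound of \citet{russo2016} is a special case. The theorem now follows.

\begin{theorem}[\citealp{cai2024}]\label{thm:main}
Let Assumptions~\ref{as:ind} and~\ref{as:exch} hold. For every sequence model $\phat$, exchangeable or not,
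\[
\Delta\big(\pi_{\rm TSAR}(\phat)\big)\le
\underbrace{\sqrt{\frac{K\log K}{2T}}}_{\text{\rm cost of exploration}}
+\underbrace{\sqrt{\frac K2\big\{\ell(\phat)-\ell(p^*)\big\}}}_{\text{\rm cost of prediction error}} .
\]
\end{theorem}

\begin{proof}
Under TSAR, $\alpha_t(B)$ and $\pi_t(B)$ are the probabilities that the conditional laws of $\tau$ and $\tauhat_t$ assign to one set of tables, namely those whose best action lies in $B$. Pinsker's inequality gives $d_t\le\sqrt{D_t/2}$. By Jensen's inequality and Proposition~\ref{prop:error}, $\E d_t\le\sqrt{K\varepsilon/2}$. Substitute this into Proposition~\ref{prop:match}.
\end{proof}

\section{Related work}
\label{sec:related}

\paragraph{The original proof.} \citet{cai2024} first compare real and simulated regret for an arbitrary policy (their Proposition~3). They then bound the simulated regret of TSAR by $\sqrt{K\log K/(2T)}$ (their Appendix~A.5). We neither use nor reprove these intermediate statements, and this avoids two difficulties. The constant in the first is derived by treating realized regret as $[0,1]$-valued, although regret against the best fixed action can be negative. The second can fail when $\phat$ is not exchangeable.

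\begin{example}[Simulated regret need not vanish]
Take $K=2$, $T=2n$ and $R(y)=y$, with ties going to action~1. Let $\phat$ generate $n$ zeros followed by $n$ copies of one fair bit. In the simulator, the $k$th play of an action reveals the $k$th entry of its row. The better of the two rows has expected mean $3/8$. Until some action has been played more than $n$ times, all rewards are zero and TSAR plays action~1 with probability $3/4$ in each period. By the law of large numbers this phase lasts $(2/3-o(1))T$ periods with probability tending to one. The simulated regret is therefore at least $3/8-1/3-o(1)=1/24-o(1)$.
\end{example}

\noindent Our proof shows that neither difficulty affects the theorem or its constants.

\paragraph{Approximate Thompson sampling.} The closest precedent for Proposition~\ref{prop:match} is Theorem~2 of \citet{qin2022}. For any policy in a linear-Gaussian bandit, they bound regret by a Thompson sampling term plus the Hellinger distances between $\alpha_t$ and $\pi_t$. We take from them the plan of splitting each period's regret into a main term and a mismatch term. Their main term has weights $\sqrt{\alpha_t\pi_t}$ and is bounded through mutual information. Ours has weights $\min\{\alpha_t,\pi_t\}$, the mass shared in a maximal coupling. This makes the mismatch bound immediate and gives it the coefficient one that Theorem~\ref{thm:main} requires. \citet{wen2021} prove a related bound for Bernoulli bandits, assuming a small conditional KL error in every period. \citet{namkoong2020} apply Pinsker's inequality to action distributions within a confidence-bound analysis.

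\paragraph{Generative Thompson sampling.} \citet{zhang2025} treat contextual bandits by an information-theoretic argument. Their penalty is the square root of twice the excess loss on a whole task. Here that would be $\sqrt{2K\varepsilon}$, twice the penalty in Theorem~\ref{thm:main}. \citet{valdettaro2026} bound the regret caused by generating only a few outcomes, assuming a correctly specified model.

\paragraph{Exponential moments.} The tools in Appendix~\ref{app:match} are classical. The expression for one-period regret follows \citet{russo2016}. Importance-weighted rewards appear in \citet{auer2002}, and \citet{neu2015} combines enlarged denominators with exponential supermartingales and a union bound. Inequality~\eqref{eq:union} is the usual proof of the sub-Gaussian maximal inequality \citep{boucheron2013}; \citet{russozou2016} give the mutual-information counterpart of that inequality. We are not aware of an earlier use of the weight $1/\max\{\alpha_t,\pi_t\}$ for this purpose.

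\section{Discussion}

The proof separates the roles of the hypotheses. Independence and exchangeability serve only to identify the model's online error with a remainder of its offline loss. Bounded rewards serve only to convert probability matching into low regret. The learned model needs no structure because it is never treated as an environment. The argument also adapts easily: setting some weights to zero gives the screening bound of \citet{cai2024} for approximate models (Remark~\ref{rem:screen}).

\appendix

\section{Theoretical results}
\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:error}}
\label{app:error}

\begin{proof}
Fix actions $a_1,\dots,a_{t-1}$. Given the task, the probability that the policy plays this sequence depends only on $Z$ and the cells $(Y_s^{(a_s)})_{s<t}$. By Bayes' rule, conditioning $\tau$ on a history with these actions is thus the same as conditioning on $Z$ and these fixed cells. The rows remain independent by Assumption~\ref{as:ind}, and Assumption~\ref{as:exch} lets us move the fixed cells to the front of their rows. So, given $\cH_{t-1}$, the missing parts of the rows of $\tau$ are independent with laws $P^*(Z^{(a)},O_t^{(a)})$, in whatever order their cells are listed.

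The missing parts of $\tauhat_t$ are independent with laws $\widehat P(Z^{(a)},O_t^{(a)})$ by construction. Hence
\[
D_t=\sum_{a\in\cA}V\big(Z^{(a)},O_t^{(a)}\big),
\qquad\text{where}\quad
V(z,y)=\KL\big(P^*(z,y)\,\big\|\,\widehat P(z,y)\big).
\]
At $t=1$ the lists are empty. Each summand then has mean equal to the expected log-likelihood ratio of a full row, which is $\ell(\phat)-\ell(p^*)$. Thus $\E D_1=K\varepsilon$.

Apply the chain rule to $V(z,y)$ and drop the term for the first outcome:
\begin{equation}\label{eq:drop}
V(z,y)\ \ge\ \E_{Y\sim p^*(\cdot\mid z,y)}\,V\big(z,(y,Y)\big).
\end{equation}
Period $t$ changes only the list of action $A_t$, by appending $Y_t$. By the first paragraph and \eqref{eq:indep}, the law of $Y_t$ given $(\cH_{t-1},A_t)$ is $p^*(\cdot\mid Z^{(A_t)},O_t^{(A_t)})$. So \eqref{eq:drop} gives $\E[D_{t+1}\mid\cH_{t-1},A_t]\le D_t$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:match}}
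\label{app:match}

\begin{proof}
Write $\E_t$ for expectation given $\cH_{t-1}$, and set
\[
m_t(a)=\E_t\big[R(Y_t^{(a)})\big],\qquad
M_t(a)=\E_t\big[R(Y_t^{(a)})\mid A^*=a\big],
\]
with $M_t(a)=0$ if $\alpha_t(a)=0$. We omit the argument $a$ when it is the summation index. By \eqref{eq:indep},
\begin{equation}\label{eq:split}
\E_t\big[R(Y_t^{(A^*)})-R(Y_t)\big]
=\sum_a\big(\alpha_tM_t-\pi_tm_t\big)
\le d_t+\underbrace{\sum_a\min\{\alpha_t,\pi_t\}\,(M_t-m_t)}_{=:\,G_t}.
\end{equation}
For the inequality, lowering $\alpha_t$ to the minimum loses at most $d_t$ because $M_t\le1$, and lowering $\pi_t$ to the minimum loses nothing because $m_t\ge0$.

It remains to bound $\sum_t\E G_t$. Fix $\lambda>0$ and define
\[
w_t(a)=\frac{\lambda}{\max\{\alpha_t(a),\pi_t(a)\}},\qquad
\xi_t(a)=\mathbf 1\{A_t=a\}\Big(w_t(a)\big(R(Y_t)-m_t(a)\big)-\frac{w_t(a)^2}{8}\Big),
\]
with $w_t(a)=0$ if the maximum is zero. Then $\alpha_t\pi_tw_t=\lambda\min\{\alpha_t,\pi_t\}$ and $\alpha_t\pi_tw_t^2\le\lambda^2$. Together with \eqref{eq:indep}, these show that $\xi_t(A^*)$ is integrable and that
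\begin{equation}\label{eq:mean}
\E_t\,\xi_t(A^*)=\sum_a\alpha_t\pi_t\Big(w_t(M_t-m_t)-\frac{w_t^2}{8}\Big)\ \ge\ \lambda G_t-\frac{\lambda^2K}{8}.
\end{equation}
On the other hand, for a fixed action $a$, Hoeffding's lemma and \eqref{eq:indep} give $\E_t\,e^{\xi_t(a)}\le1$. Since $\xi_t(a)$ is a function of $\cH_t$, iterating yields $\E\,e^{\sum_t\xi_t(a)}\le1$. By Jensen's inequality,
\begin{equation}\label{eq:union}
\E\sum_t\xi_t(A^*)\ \le\ \log\E\,e^{\sum_t\xi_t(A^*)}\ \le\ \log\sum_a\E\,e^{\sum_t\xi_t(a)}\ \le\ \log K .
\end{equation}
Combining \eqref{eq:mean} with \eqref{eq:union} and choosing $\lambda=\sqrt{8\log K/(KT)}$,
\[
\frac1T\sum_t\E G_t\ \le\ \frac{\log K}{\lambda T}+\frac{\lambda K}{8}\ =\ \sqrt{\frac{K\log K}{2T}} .
\]
Now take expectations in \eqref{eq:split} and average over $t$.
\end{proof}

\begin{remark}[Screening]\label{rem:screen}
Let $S\subseteq\cA$ be determined by $Z$, and set $w_t(a)=0$ for $a\notin S$. The lower bound in \eqref{eq:mean} becomes $\lambda G_t-\lambda\alpha_t(\cA\setminus S)-\lambda^2|S|/8$, while \eqref{eq:union} is unchanged. Optimizing $\lambda$, in the setting of Theorem~\ref{thm:main} we get
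\[
\Delta\big(\pi_{\rm TSAR}(\phat)\big)\le\sqrt{\frac{\E|S|\,\log K}{2T}}+\PP(A^*\notin S)+\sqrt{\frac{K\varepsilon}{2}} .
\]
For $S=\{a:\PP(A^*=a\mid Z)>1/T\}$, the middle term is at most $(K-\E|S|)/T$. The case $\varepsilon=0$ is then the screening bound of \citet[Section~4.2.2]{cai2024}.
\end{remark}

\end{document}
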